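\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The limits of joint-task truthfulness with continuous signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With finitely many signals, the DMI mechanism keeps its truthful equilibrium when agents may condition each report on their whole batch of tasks \citep{frongillo2026joint}.
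We determine what can be elicited against such \emph{joint-task} strategies when signals are continuous, for all mechanisms with bounded payments and all finite assignments of tasks to agents.
We require truthfulness only near a single prior, with identical agents and a known marginal.
If signals have dimension $d\ge2$, nothing can be elicited: noise pays exactly as well as the truth.
If $d=1$, an agent can be paid for ranking their batch and for nothing more, unless some task outside the batch has two graders, in which case the signals themselves can be elicited.
With finitely many grades, the only monotone symmetric rule that can be strictly enforced is grading on a curve.
For $d\ge2$, eliciting signals to accuracy $\delta$ with a constant margin takes $\Theta(\delta^{-d})$ tasks.
By contrast, if agents must treat every task alike, three agents and two tasks suffice in every dimension.
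\end{abstract}

\section{Introduction} \label{sec:intro}

Multi-task peer prediction lets a designer reward honest reports without knowing either the ground truth or the distribution of the agents' signals \citep{dasgupta2013,shnayder2016}.
When there are $C$ possible signals, the Determinant Mutual Information (DMI) mechanism of \citet{kong2020} does so exactly, with $2C$ tasks.
Such guarantees are usually proved for \emph{consistent} strategies, which apply one reporting rule separately to each task.
A reviewer who reads a whole batch before scoring it can instead play a \emph{joint-task} strategy \citep{zhang2023}.
\citet{frongillo2026joint} shows that the truthful equilibrium of DMI withstands these deviations.

That proof rests on ties: two tasks with the same signal look exactly alike to the agent.
A reviewer's impression of a paper is better described by a number, or by a vector of numbers, and then there are no ties.
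\citet{frongillo2026peer} show that several standard mechanisms, including DMI, lose their guarantees when real-valued signals are reported as coarse grades.
On the other hand, \citet{chen2026} elicit \emph{rankings} of real-valued signals against arbitrary deviations.
These results concern particular mechanisms.
They do not say whether some other mechanism, perhaps with many more agents and tasks, could elicit a numerical score, a pass/fail standard, or a review with several criteria.

We answer this question for all mechanisms with bounded payments.
The answer depends on the dimension $d$ of a signal, and on whether the agent has a \emph{reference task}, meaning a task that they do not see and that at least two others grade.
If $d=1$ and there is no reference task, a truthful mechanism's expected payment depends on the agent's report only through the ranking it induces (Theorem~\ref{thm:real}).
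One reference task removes this restriction entirely (Example~\ref{ex:reference}), but only if reports are real numbers; coarse grades must still follow a curve (Corollary~\ref{cor:grades}).
If $d\ge2$, the expected payment does not depend on the report at all (Theorem~\ref{thm:vector}), and the number of tasks needed for approximate truthfulness is exponential in $d$ (Theorem~\ref{thm:approx}).
The negative results hold even when agents are identical and the designer knows the marginal distribution of signals, and Theorems~\ref{thm:real} and~\ref{thm:vector} need only an arbitrarily small uncertainty about the rest of the prior.
They are false for consistent strategies (Example~\ref{ex:consistent}).
Thus the restriction to consistent strategies, which does not affect the truthful equilibrium of DMI, decides what can be elicited once signals are continuous.

We treat $d=1$ in \S~\ref{sec:real}.
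The first-order condition for truthfulness is a polynomial identity in the prior, so it extends from a small neighborhood to a linear space of signed ``priors.''
In the closure of this space we construct priors under which the agent's belief is constant on a small box of signals, and the payment must then be constant on that box.
Shrinking the boxes shows that the payment cannot change as the reports move, provided that no two of them collide.
Points on a line cannot change order without colliding, while points in the plane can, which gives the result for $d\ge2$ in \S~\ref{sec:vector}.

Earlier impossibility results treat a single task \citep{frongillo2017}, or give geometric conditions for elicitability under consistent strategies \citep{zheng2021}.
For finite alphabets, \citet{kong2026} shows that truthfulness at all priors requires $2C$ tasks, and rules out nontrivial payments for an agent with more signals than their peer.
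Like that work and \citet{schoenebeck2021}, who give approximate guarantees for continuous signals, we use the fact that expected payments are polynomial in the prior.
Our notion of robustness is modeled on \citet{jehiel2012}, who find limits for multidimensional types in mechanism design with interdependent values.
Rankings also emerge as the robust form of report in other models, such as those of \citet{frankel2014} and \citet{su2022}.

\section{Setting} \label{sec:setting}

We use the model of \citet{frongillo2026joint}, with continuous signals and an arbitrary assignment of tasks.

\subsection{Signals, batches, and strategies}

There are $n\ge2$ agents and $T$ tasks, and the signal space is $X:=(0,1)^d$.
Each agent $j$ has a signal $S_j^t\in X$ for each task $t$, but observes it only if $t$ belongs to their \emph{batch} $B_j\subseteq[T]$.
We then say that $j$ \emph{grades} $t$.

\begin{assumption}[Priors] \label{assume:prior}
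The vectors $(S_1^t,\dots,S_n^t)$ are i.i.d.\ across tasks.
Their density $U$, the \emph{prior}, is positive, continuously differentiable, and symmetric in its $n$ arguments.
It has uniform marginals, $\int U(x,z)\,dz=1$ for all $x\in X$, and $\int\sup_{x\in K}(U+|\nabla_xU|)(x,z)\,dz<\infty$ for every compact $K\subset X$.
\end{assumption}

Symmetry and uniform marginals only make the designer's problem easier.
For $d=1$, they say that agents are identical and that signals are measured in percentiles.
The Gaussian model of \citet{frongillo2026peer}, in which each agent sees a common normal quality plus independent normal noise, is a prior once signals are converted to percentiles.

Throughout we fix an agent $i$, and write $B:=B_i$ and $b:=|B|\ge1$.

\begin{definition}[Strategies]
A \emph{joint-task strategy} is a measurable map $X^B\to\Delta(X^B)$ from signals to reports.
It is \emph{consistent} if it applies one kernel $X\to\Delta(X)$ independently to each task.
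The \emph{truthful} strategy reports $r=s$.
\end{definition}

\begin{definition}[Reference task]
A \emph{reference task} is a task outside $B$ with at least two graders.
\end{definition}

In particular, there is no reference task when $n=2$, or when all agents grade all tasks.

\subsection{Robust truthfulness}

A \emph{mechanism} pays agent $i$ a bounded measurable function $M$ of all reports, scaled so that $|M|\le1$.
For a randomized mechanism, $M$ is the expected payment.
When the peers are truthful we write the payment as $M(r,y)$.
Here $r\in X^B$ is the report of $i$, and $y$ lists all remaining signals, so that $y^t\in X^{n-1}$ for $t\in B$ and $y^u\in X^n$ for $u\notin B$.
The function $M$ ignores the signals that nobody observes.

For integrable functions $\beta=(\beta_t)_{t\in B}$ on $X^{n-1}$ and $W$ on $X^n$, define
\[
  F(r;\beta,W)\;:=\;\int M(r,y)\prod_{t\in B}\beta_t(y^t)\prod_{u\notin B}W(y^u)\,dy~.
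\]
The expected payment for reporting $r$ after observing $s$ is $P_U(r\mid s):=F\bigl(r;(U(s^t,\cdot))_{t\in B},U\bigr)$.
If all factors have $L^1$ norm at most $\Lambda\ge1$, replacing them one at a time gives
\begin{equation} \label{eq:telescope}
  \bigl|F(r;\beta,W)-F(r;\beta',W')\bigr|\;\le\;\Lambda^T\Bigl(\sum_{t\in B}\|\beta_t-\beta'_t\|_1+T\,\|W-W'\|_1\Bigr)~.
\end{equation}

A detail-free mechanism must be truthful on a large class of priors.
We ask for much less.
Write $C_c^\infty$ for the smooth functions with compact support, and $f^{\otimes n}(x):=\prod_jf(x_j)$.

\begin{definition}[Robust truthfulness] \label{def:robust}
A \emph{test density} is a finite mixture $V=\sum_\theta w_\theta f_\theta^{\otimes n}$ with uniform marginals, where each $f_\theta$ is a probability density with $f_\theta-1\in C_c^\infty(X)$.
A mechanism is \emph{robustly truthful at $U$} if for every test density $V$ there is $\lambda_V>0$ with the following property.
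For all $\lambda\in[0,\lambda_V)$, under the prior $(1-\lambda)U+\lambda V$ and against truthful peers, the truthful strategy maximizes the expected payment of agent $i$ among all joint-task strategies.
\end{definition}

Truthfulness on any total-variation ball around $U$ suffices.
If signals are i.i.d.\ given a latent state under $U$, then they are so under every prior in the definition.

\begin{remark}[Scope] \label{rem:scope}
The definition also covers mechanisms with other message spaces, such as grades or rankings.
If the intended strategies do not depend on the prior, composing the payment with them gives a mechanism $M$ as above, and $M$ is truthful whenever the intended strategy of $i$ is a best response.
We do not treat messages that depend on the unknown part of the prior, such as forecasts of peers' reports.
Nor do we treat unbounded payments or an unbounded number of tasks.
\end{remark}

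\section{Real-valued signals} \label{sec:real}

We start with $d=1$.
Two reports with distinct entries \emph{have the same ranking} if they order the tasks of $B$ in the same way.

\begin{theorem} \label{thm:real}
Let $d=1$, and let $M$ be robustly truthful at $U$.
Suppose that either
\begin{enumerate}
\item[(a)] there is no reference task, or
\item[(b)] $M(r,y)$ depends on $r$ only through a message $\rho(r)$ in a countable set.
\end{enumerate}
Then there is a null set $N\subset X^B$ such that $P_U(r\mid s)=P_U(r'\mid s)$ for all $s\in X^B$ and all $r,r'\notin N$ with the same ranking.
\end{theorem}

Thus an agent who draws $b$ uniform random numbers, and assigns them to the tasks in the order of their signals, earns exactly the truthful payoff.
We prove the theorem in \S~\ref{sec:proof-real} and apply it to coarse grades in \S~\ref{sec:grades}.
In \S~\ref{sec:reference} we show that the conclusion can fail when neither (a) nor (b) holds.

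\subsection{Proof of Theorem~\ref{thm:real}} \label{sec:proof-real}

The lemmas of this subsection hold for every $d\ge1$, and we reuse them in \S~\ref{sec:vector}.
Fix a mechanism $M$ that is robustly truthful at $U$, and let $\W$ be the linear span of the test densities.
For a function $W$ on $X^n$, put
\[
  p_W(s,y)\;:=\;\prod_{t\in B}W(s^t,y^t)\prod_{u\notin B}W(y^u)~.
\]

The first step is a first-order condition that holds on all of $\W$.
This is where we use joint-task strategies: the deviation moves one report by an amount that depends on the whole batch.

\begin{lemma}[First-order condition] \label{lem:foc}
For every $\chi\in C_c^\infty(X^B)$, every coordinate direction $e$ of $X^B$, and every $W\in\W$,
\[
  \Phi(W)\;:=\;\iint M(s,y)\;\partial_e\bigl[\chi(s)\,p_W(s,y)\bigr]\,ds\,dy\;=\;0~.
\]
\end{lemma}

\begin{proof}
Let $U'$ be a prior under which the truthful strategy is a best response.
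For small $|\epsilon|$, the map $\phi_\epsilon(r):=r+\epsilon\chi(r)e$ is a diffeomorphism of $X^B$ with Jacobian $1+\epsilon\,\partial_e\chi$.
By a change of variables, the strategy $s\mapsto\phi_\epsilon^{-1}(s)$ earns
\[
  \iint M(r,y)\;p_{U'}(\phi_\epsilon(r),y)\,\bigl(1+\epsilon\,\partial_e\chi(r)\bigr)\,dr\,dy~.
\]
This is maximized at $\epsilon=0$.
Assumption~\ref{assume:prior} lets us differentiate under the integral, and the derivative at $0$ is $\Phi(U')$.
Hence $\Phi(U')=0$.

For a test density $V$, the function $\lambda\mapsto\Phi((1-\lambda)U+\lambda V)$ is a polynomial that vanishes on an interval.
It therefore vanishes at $\lambda=1$, so $\Phi(V)=0$.
Now take test densities $V_1,\dots,V_m$.
The polynomial $a\mapsto\Phi(\sum_ka_kV_k)$ is homogeneous of degree $T$, and it vanishes on the simplex because test densities form a convex set.
So it vanishes on the positive orthant, and hence everywhere.
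\end{proof}

Next we apply this condition to beliefs that are locally constant.
Let $(A_t)_{t\in B}$ be disjoint open boxes in $X$.
Call $W\in L^1(X^n)$ \emph{pooled} if it is symmetric, has uniform marginals, and is unchanged when one argument moves within one of the boxes.
We allow $W$ to take negative values.
Write $W_t:=W(x,\cdot)$ for $x\in A_t$.

\begin{lemma}[Pooling] \label{lem:pool}
If $W$ is pooled, then $r\mapsto F(r;(W_t)_{t\in B},W)$ is almost everywhere constant on $Q:=\prod_{t\in B}A_t$.
\end{lemma}

\begin{proof}
For $g:X\to\mathbb R$ and $0\le k\le n$, let $E_k(g)(x):=\sum_{J\subseteq[n],\,|J|=k}\prod_{j\in J}g(x_j)$.
If $g\in C_c^\infty(X)$ has mean zero, then for all small $\epsilon$ the function
\[
  (1+2\epsilon g)^{\otimes n}+2\,(1-\epsilon g)^{\otimes n}\;=\;\sum_{k=0}^n\epsilon^k\bigl(2^k+2(-1)^k\bigr)E_k(g)
\]
is three times a test density.
Interpolating in $\epsilon$ shows that $E_k(g)\in\W$ for every $k\ne1$.

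Fix $\chi\in C_c^\infty(Q)$, and choose compact boxes $K_t\subset A_t$ whose product contains the support of $\chi$ in its interior.
We claim that $W$ is an $L^1$ limit of functions $W'\in\W$ for which $W'(x,\cdot)$ is a single function $W'_t$ for all $x\in K_t$.

Consider a finite partition of $X$ that has the $A_t$ among its cells.
Averaging $W$ over products of cells preserves symmetry and uniform marginals.
As the other cells are refined, these averages converge to $W$ in $L^1$, because $W$ is pooled.
So we may assume that $W$ is constant on products of cells.
Splitting the step functions on $X$ into constants and mean-zero functions, we can write $W(x)=\sum_{J\subseteq[n]}h_{|J|}(x_J)$, where $h_k$ is a symmetric $k$-tensor of mean-zero step functions.
Uniform marginals give $h_1=0$.
Since symmetric tensors are spanned by powers $g^{\otimes k}$, the function $W$ is a linear combination of terms $E_k(g)$ with $k\ne1$ and $g$ a mean-zero step function.
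Each such $g$ is constant on every $A_t$, so it is an $L^1$ limit of mean-zero functions in $C_c^\infty(X)$ that agree with it on every $K_t$.
Substituting these proves the claim.

For each such $W'$, the function $p_{W'}(s,y)$ does not vary with $s$ near the support of $\chi$.
Lemma~\ref{lem:foc} therefore reads
\[
  \int\partial_e\chi(r)\;F(r;(W'_t),W')\,dr\;=\;0~.
\]
We have $\|W'_t-W_t\|_1\le\|W'-W\|_1/|K_t|$, so by eq.~\eqref{eq:telescope} the same identity holds for $W$.
As $\chi$ and $e$ were arbitrary, $F(\cdot\,;(W_t),W)$ has zero distributional gradient on $Q$.
\end{proof}

We would like to choose the beliefs $W_t$ freely.
Symmetry prevents this, since the belief at a signal in $A_t$ about a peer in $A_{t'}$ is tied to the belief at $A_{t'}$ about a peer in $A_t$.
The next lemma makes this conflict negligible by taking all boxes but one to be very small.
Let
\[
  \Omega\;:=\;\{r\in X^B: r^t\ne r^{t'}\text{ for all }t\ne t'\}~.
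\]

\begin{lemma} \label{lem:key}
Let each $\beta_t$ be a symmetric Lipschitz probability density on $X^{n-1}$, and let $F(r):=F(r;\beta,U)$.
The distributional gradient of $F$ on $\Omega$ is bounded.
It is zero if $d\ge2$ or there is no reference task.
\end{lemma}

\begin{proof}
Fix a coordinate direction $e$, belonging to task $t_0$ say, a point $c\in\Omega$, and a small $\delta>0$.
Let $Q=\prod_tA_t$ be the open box centered at $c$ with half-width $\delta$ in direction $e$ and half-width $\delta^2$ in every other direction.
Put $A:=\bigcup_tA_t$ and $Z:=X\setminus A$.
We take $\delta$ small enough that the $A_t$ are disjoint subsets of $X$ and $|Z|\ge\frac12$.
Implied constants below depend only on $n,T,d$, and $\beta$.
We have $|A_t|=O(\delta^2)$ for $t\ne t_0$ and $|A|=O(\delta^{2d-1})$.
We will construct a pooled $W$ with
\begin{equation} \label{eq:close}
  \|W_t-\beta_t\|_1=O(\delta^2)\quad\text{for all }t\in B~,\qquad\|W-U\|_1=O(|A|)~.
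\end{equation}

\emph{Construction outside $Z^n$.}
Let $\pi:X\to X$ send each $A_t$ to its center and fix $Z$, and apply $\pi$ to tuples entrywise.
Order the tasks of $B$ so that $t_0$ comes last.
For $x\notin Z^n$, let $t$ be the first task such that some entry $x_j$ lies in $A_t$, and set
\[
  W^0(x)\;:=\;\beta_t(\pi x_{-j})~.
\]
If several entries lie in $A_t$, the choice of $j$ only permutes the entries of $\pi x_{-j}$.
So $W^0$ is well defined, bounded, symmetric, and unchanged when an argument moves within a box.

Let $x\in A_t$.
Then $W^0(x,z)=\beta_t(\pi z)$ unless some entry of $z$ lies in an earlier box.
An earlier box is never $A_{t_0}$, so these exceptional $z$ have measure $O(\delta^2)$.
Moreover $\beta_t(\pi z)-\beta_t(z)$ is $O(\delta)$, and it vanishes outside a set of measure $O(|A|)=O(\delta)$.
Hence $\|W^0(x,\cdot)-\beta_t\|_1=O(\delta^2)$, and in particular $\eta_t:=1-\int W^0(x,z)\,dz$ is $O(\delta^2)$.
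Obtain $W$ from $W^0$ by adding $\eta_t/|Z|^{n-1}$ at the points with one entry in $A_t$ and all others in $Z$, for each $t$.
Then $\int W_t=1$, and the first bound in eq.~\eqref{eq:close} holds.

\emph{Construction on $Z^n$.}
For $x\in Z$ let
\[
  D(x):=\int_{X^{n-1}\setminus Z^{n-1}}(U-W)(x,z)\,dz~,\qquad
  h(x):=|Z|^{1-n}\Bigl(D(x)-\tfrac{n-1}{n}\,\bar D\Bigr)~,
\]
where $\bar D$ is the average of $D$ over $Z$.
On $Z^n$, set $W(x_1,\dots,x_n):=U(x_1,\dots,x_n)+\sum_jh(x_j)$.
For $x\in Z$ we get
\[
  \int W(x,z)\,dz\;=\;1-D(x)+|Z|^{n-1}h(x)+(n-1)|Z|^{n-2}\int_Zh\;=\;1~,
\]
so $W$ is pooled.
The complement of $Z^n$ has Lebesgue measure at most $n|A|$, and also $U$-probability at most $n|A|$, and $W$ is bounded there.
Thus $|W-U|$ has integral $O(|A|)$ over this complement.
It follows that $\|D\|_1$ and $\|h\|_1$ are $O(|A|)$, which gives the second bound in eq.~\eqref{eq:close}.

\emph{Conclusion.}
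By Lemma~\ref{lem:pool}, there is a constant $v$ with $F(r;(W_t),W)=v$ for almost all $r\in Q$.
By eqs.~\eqref{eq:telescope} and~\eqref{eq:close}, $|F(r)-v|=O(\delta^2+|A|)$ for these $r$.
If there is no reference task, then $M$ depends on at most one entry of each $y^u$ with $u\notin B$.
Since $W$ and $U$ have the same marginals, $F(r;(W_t),W)=F(r;(W_t),U)$ in that case, and the term $|A|$ disappears.
Therefore
\[
  |F(r)-v|\;=\;O(\delta^\gamma)\qquad\text{for almost all }r\in Q~,
\]
where $\gamma=2$ if $d\ge2$ or there is no reference task, and $\gamma=1$ otherwise.

Rescale a fixed smooth probability density to obtain a density $\omega_\delta$ with compact support in $Q-c$.
Then $\int\partial_e\omega_\delta=0$ and $\|\partial_e\omega_\delta\|_1=O(1/\delta)$, so
\[
  \partial_e(F*\omega_\delta)(c)\;=\;\int\bigl(F(r)-v\bigr)\,(\partial_e\omega_\delta)(c-r)\,dr\;=\;O(\delta^{\gamma-1})~.
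\]
For small $\delta$ this holds simultaneously for all $c$ in any given compact subset of $\Omega$.
As $\delta\to0$ we have $F*\omega_\delta\to F$ locally in $L^1$.
Hence $\partial_eF$ is bounded on $\Omega$, and is zero when $\gamma=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For $d=1$, the connected components of $\Omega$ are the $b!$ convex sets of reports with a given ranking.
Let $\beta$ and $F$ be as in Lemma~\ref{lem:key}.
In case (a), the lemma shows that $F$ is almost everywhere constant on each component.
In case (b), it shows that on each component $F$ agrees almost everywhere with a Lipschitz function.
The gradient of a Lipschitz function vanishes almost everywhere on each level set, and $F$ takes only countably many values.
So again $F$ is almost everywhere constant on each component.

Choose a countable family of symmetric Lipschitz densities that is $L^1$-dense among the symmetric densities on $X^{n-1}$.
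Let $N$ be the union of $X^B\setminus\Omega$ and the exceptional null sets for all $\beta$ drawn from this family.
If $r,r'\notin N$ lie in the same component, then $F(r;\beta,U)=F(r';\beta,U)$ for all these $\beta$.
By eq.~\eqref{eq:telescope} the equality extends to all symmetric densities, and in particular to $\beta_t=U(s^t,\cdot)$.
\end{proof}

\subsection{Coarse grades} \label{sec:grades}

Suppose that agent $i$ is asked to follow a measurable \emph{grading rule} $\rho:X^B\to[C]^B$, and that the peers follow any strategies that do not depend on the prior.
A mechanism \emph{robustly implements} $\rho$ at $U$ if $\rho$ is a best response under the priors of Definition~\ref{def:robust}.
It does so \emph{strictly} if, under $U$, the message $\rho(s)$ is the only best message for almost all $s$.

Call $\rho$ \emph{symmetric} if permuting the entries of $s\in\Omega$ permutes the grades in the same way, and \emph{monotone} if a higher signal never gets a lower grade within a batch.
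Call it a \emph{curve} if $\rho(s)^t=g(\rank s^t)$ for a nondecreasing $g:[b]\to[C]$, where the lowest signal has rank~$1$.
A curve hands out each grade a fixed number of times.

\begin{corollary} \label{cor:grades}
Let $d=1$, and suppose that some mechanism, with any assignment of tasks, robustly implements $\rho$ at $U$.
\begin{enumerate}
\item[(a)] If $\rho(s)^t=\hat\rho(s^t)$ for a per-task rule $\hat\rho$, such as a pass/fail threshold, then giving one fixed grade to every task is also a best response under $U$.
\item[(b)] If the implementation is strict, then $\rho$ agrees almost everywhere with a function of the ranking. If $\rho$ is also symmetric and monotone, it agrees almost everywhere with a curve.
\end{enumerate}
\end{corollary}

\begin{proof}
By Remark~\ref{rem:scope}, Theorem~\ref{thm:real}(b) applies.
For (a), choose a grade $c$ such that $G:=\hat\rho^{-1}(c)$ has positive measure.
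By symmetry, $G^B$ meets each component of $\Omega$ in a set of positive measure.
So each $s\notin N$ has the same ranking as some $r\in G^B\setminus N$, and the message $\rho(r)=(c,\dots,c)$ earns as much as $\rho(s)$.

For (b), choose in each component a point $s\notin N$ at which $\rho(s)$ is the only best message.
For every $r\notin N$ in that component, $\rho(r)$ earns as much at $s$, so $\rho(r)=\rho(s)$.
Monotonicity makes this value a nondecreasing function of rank, and symmetry makes it the same function on every component.
\end{proof}

Conversely, every curve can be implemented.
\citet{chen2026} prove this for a Kendall tau payment, under a somewhat different condition on the prior.
We include a short argument to confirm that the implementation is robust in our sense.
Let $H(y\mid x):=\Pr[S_j^t\le y\mid S_i^t=x]$ for a peer $j$, and call $U$ \emph{increasing} if $\partial_xH<0$ on $(0,1)^2$.
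The Gaussian model is increasing.
Mixing in a test density changes $\partial_xH$ to
\[
  (1-\lambda)\,\partial_xH(y\mid x)+\lambda\sum_\theta w_\theta\,f_\theta'(x)\int_0^y(f_\theta-1)~.
\]
Here $\partial_xH$ is continuous, and the sum is continuous with compact support in $(0,1)^2$.
So an increasing prior remains increasing for small $\lambda$.
A mechanism that is truthful at all increasing priors is therefore robustly truthful at each of them.

\begin{proposition} \label{prop:curve}
Let $\rho$ be a curve, and let agents $i$ and $j$ have the same batch.
Require both to submit grades that meet the quotas of $\rho$, and pay in proportion to $\sum_tr_i^tr_j^t$.
If $j$ follows $\rho$, this mechanism robustly and strictly implements $\rho$ at every increasing prior.
\end{proposition}

\begin{proof}
We may assume that $\rho$ uses at least two grades.
Condition on $S_i=s\in\Omega$, and let $Y$ be the signal vector of $j$.
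By the rearrangement inequality, it suffices to show that $\psi(Y):=\rho(Y)^t-\rho(Y)^{t'}$ has positive mean whenever $s^t>s^{t'}$.
By the quantile coupling, we can replace $Y^t$ by a variable $\tilde Y<Y^t$ with law $H(\cdot\mid s^{t'})$, independent of the other entries.
After this replacement $\psi$ has mean zero, since exchanging entries $t$ and $t'$ reverses its sign.
The replacement never raises $\psi$.
It lowers $\psi$ when all other entries lie between $\tilde Y$ and $Y^t$, which has positive probability.
\end{proof}

The curve with $b$ distinct grades is the full ranking, so the dependence on the ranking in Theorem~\ref{thm:real} does occur.

\subsection{The role of reference tasks} \label{sec:reference}

Write $\mu_U(x):=\E[S_j^t\mid S_i^t=x]$ for a peer $j$.
For an increasing prior, $\mu_U$ is strictly increasing.
With real-valued reports, a single reference task lets the designer run the mechanism of \citet{becker1964}, with another agent's report as the random price.

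\begin{example} \label{ex:reference}
Let $u$ be a reference task with graders $j$ and $j'$, and suppose that each $t\in B$ has a second grader $p(t)$.
Pay agent $i$
\[
  M\;=\;\frac1b\sum_{t\in B}\sgn\bigl(r_i^t-r_j^u\bigr)\,\bigl(r_{p(t)}^t-r_{j'}^u\bigr)~.
\]
Since $i$ does not see $u$, the last factor has mean $\mu_U(s^t)-\mu_U(x)$ given $S_i=s$ and $S_j^u=x$.
Hence
\begin{equation} \label{eq:loss}
  P_U(s\mid s)-P_U(r\mid s)\;=\;\frac2b\sum_{t\in B}\int_{r^t}^{s^t}\bigl(\mu_U(s^t)-\mu_U(x)\bigr)\,dx~,
\end{equation}
which is positive for every $r\ne s$ at every increasing prior.
The marginal need not be known, as another positive marginal density would only reweight the integral.
With three agents and three tasks, each hidden from a different agent, truthful reporting is a strict best response for everyone.
If instead all three agents see all three tasks, Theorem~\ref{thm:real} says that no mechanism can robustly elicit more than rankings.
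\end{example}

\section{Vector-valued signals} \label{sec:vector}

We now turn to $d\ge2$.
Here reference tasks no longer help, and rankings are lost as well.

\begin{theorem} \label{thm:vector}
Let $d\ge2$, and let $M$ be robustly truthful at $U$, with any assignment of tasks.
Then there is a null set $N\subset X^B$ such that $P_U(r\mid s)=P_U(r'\mid s)$ for all $s\in X^B$ and all $r,r'\notin N$.
In particular, reporting independent uniform noise earns exactly the truthful payoff.
\end{theorem}

\begin{proof}
The set $\Omega$ is obtained from an open cube by removing finitely many linear subspaces of codimension $d\ge2$, so it is connected.
By Lemma~\ref{lem:key}, $F(\cdot\,;\beta,U)$ is almost everywhere constant whenever the $\beta_t$ are symmetric Lipschitz densities.
The last paragraph of the proof of Theorem~\ref{thm:real} now applies unchanged.
\end{proof}

Together, Theorem~\ref{thm:real}, Example~\ref{ex:reference}, and Theorem~\ref{thm:vector} identify the designs in which continuous signals can be elicited.

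\begin{corollary}
Suppose that every task in $B$ has a second grader.
There exist a prior $U$ and a mechanism that is robustly truthful at $U$, with $s$ the only best report for almost all $s$, if and only if $d=1$ and there is a reference task.
\end{corollary}

\subsection{Necessity of joint-task deviations}

If deviations must be consistent, the designer can test whether the agent's reports have the right distribution, in the spirit of \citet{jackson2007}.
Theorems~\ref{thm:real} and~\ref{thm:vector} then fail.

\begin{example} \label{ex:consistent}
Let $d\ge1$, and let three agents $i,j,j'$ all grade two tasks.
Write $a^t:=(r_i^t,r_{j'}^t)$, $\tilde a^t:=(r_j^t,r_{j'}^t)$, and $K(a,a'):=\exp(-|a-a'|^2)$.
Pay agent $i$
\[
  M\;=\;\tfrac12\bigl(K(a^1,\tilde a^2)+K(\tilde a^1,a^2)-K(a^1,a^2)-K(\tilde a^1,\tilde a^2)\bigr)~.
\]
Suppose that the peers are truthful and $i$ is consistent, and let $R$ be the report of $i$ on a task with signals $S_i,S_j,S_{j'}$.
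Then $-2\,\E[M]$ is the squared maximum mean discrepancy between the laws of $(R,S_{j'})$ and $(S_j,S_{j'})$.
For the Gaussian kernel, this is nonnegative and vanishes exactly when the two laws agree \citep{gretton2012}.
By symmetry of the prior, the truthful strategy is optimal among consistent strategies at every prior.

It is the only optimum whenever $\mu:=\mu_U$ is injective.
Indeed, if $(R,S_{j'})$ has the law of $(S_i,S_{j'})$, then
\[
  \E\langle\mu(R),\mu(S_i)\rangle=\E\langle\mu(R),S_{j'}\rangle=\E\langle\mu(S_i),S_{j'}\rangle=\E|\mu(S_i)|^2=\E|\mu(R)|^2~.
\]
Hence $\mu(R)=\mu(S_i)$, and so $R=S_i$, almost surely.
\end{example}

\subsection{Approximate truthfulness}

A designer may be content to deter only large lies.
The gap between one and two dimensions then reappears in the number of tasks.
Say that $M$ has \emph{accuracy $\delta$ and margin $\kappa$} at $U$ if
\[
  P_U(s\mid s)-P_U(r\mid s)\;\ge\;\kappa\,|r-s|^2\qquad\text{whenever }|r-s|\ge\delta~.
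\]
Recall that $|M|\le1$, so the margin is measured relative to the budget.
Let $\U_L$ be the set of priors with
\[
  |x-x'|/L\;\le\;|\mu_U(x)-\mu_U(x')|\;\le\;L\,|x-x'|\qquad\text{for all }x,x'\in X~.
\]
For $d=1$, eq.~\eqref{eq:loss} gives accuracy $0$ and margin $1/(bL)$ at every increasing prior in $\U_L$, with $T=b+1$ tasks.

\begin{theorem} \label{thm:approx}
Fix $d\ge2$, $n\ge3$, $b\ge1$, and $L>12$, and let $\delta>0$ be sufficiently small.
Every mechanism with accuracy $\delta$ and margin $\kappa>0$ at all priors in $\U_L$ has $T\ge c_0\,\kappa\,\delta^{-d}$, where $c_0>0$ depends only on the fixed parameters.
Conversely, some mechanism with $T=O(\delta^{-d})$ has accuracy $\delta$ and margin $1/(8bdL^2)$ at all priors in $\U_L$.
\end{theorem}

The lower bound compares two priors that differ by a slight rotation of a small ball of signals.
The upper bound uses the scoring-rule approach of \citet{miller2005}, with a histogram estimate of $\mu_U$.

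\begin{proof}
\emph{Lower bound.}
Let $c$ be the center of $X$.
Let $U$ be the uniform mixture of $f_\theta^{\otimes n}$ over $\theta\in\{\pm1\}^d$, where $f_\theta(x):=\prod_{l=1}^d\bigl(1+\theta_l(x_l-\frac12)\bigr)$.
This prior is a polynomial, and $\mu_U(x)=c+(x-c)/12$.

Take a regular $m$-gon with center $c$ and side $\delta$, parallel to the first two coordinate axes.
Let $\varrho$ be its circumradius and $a_k$, $k\in\mathbb Z/m$, its vertices.
Fix a smooth $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
Let $\phi(x)$ be obtained by rotating the first two coordinates of $x$ about $c$ through the angle $\frac{2\pi}m\zeta(|x-c|/\varrho)$.
For small $\delta$, this is a volume-preserving diffeomorphism of $X$ with $\phi(a_k)=a_{k+1}$.
The Lipschitz constant of $\phi-\mathrm{id}$ is $O(1/m)$, uniformly in $\delta$.
Fix $m$ so large that this constant is below $1-12/L$.
Then $\phi$ moves only a set of volume $O(\delta^d)$, and moves each point by $O(\delta)$.

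Define the prior $U'(x):=U(\phi x)$, with $\phi$ applied entrywise.
Changing variables gives
\[
  \mu_{U'}(x)\;=\;\mu_U(\phi x)+\int(\phi^{-1}z_1-z_1)\,U(\phi x,z)\,dz~.
\]
The integral has Lipschitz constant $O(\delta^{d+1})$ in $x$.
So $U$ and $U'$ both lie in $\U_L$ for small $\delta$.

Fix $t_0\in B$ and a point $x_0\in X$ with $|x_0-c|>2\varrho$.
Let $s_k\in X^B$ have entry $a_k$ on task $t_0$ and $x_0$ on every other task.
Let $\nu$ and $\nu'$ be the densities of $(y^t)_{t\ne t_0}$ given $S_i=s_k$, under $U$ and $U'$.
They do not depend on $k$.
Each is a product of $T-1$ probability densities, and corresponding factors differ by $O(\delta^{d+1})$ in $L^1$.
Hence $\|\nu-\nu'\|_1=O(T\delta^{d+1})$.

Put $D_k(y):=M(s_{k+1},y)-M(s_k,y)$ and $z:=y^{t_0}$.
The margin conditions for signal $s_{k+1}$ under $U$, and for signal $s_k$ under $U'$, give
\[
  \int D_k\;U(a_{k+1},z)\,\nu\;dy\;\ge\;\kappa\delta^2~,\qquad-\int D_k\;U(a_{k+1},\phi z)\,\nu'\;dy\;\ge\;\kappa\delta^2~.
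\]
Add these inequalities over all $k$.
Since $\sum_kD_k=0$, we may replace $U(a_{k+1},\cdot)$ in the sum by $\Gamma_k:=U(a_{k+1},\cdot)-U(c,\cdot)$.
Using $|D_k|\le2$, we obtain
\[
  2m\kappa\delta^2\;\le\;2\sum_k\Bigl(\|\Gamma_k\|_1\,\|\nu-\nu'\|_1+\|\Gamma_k-\Gamma_k\circ\phi\|_1\Bigr)~.
\]
As $U$ is a polynomial, $\Gamma_k$ and its gradient are $O(\delta)$.
The right-hand side is therefore $O(T\delta^{d+2})$, which proves the bound.

\emph{Upper bound.}
Divide $X$ into $q^d$ equal cubes, where $q:=\lceil4L^2\sqrt{bd}/\delta\rceil$.
Let two peers $j,j'$ grade $B$ and $2q^d$ reference tasks.
For each $t\in B$, find the first two reference tasks on which the report of $j$ lies in the same cube as $r_i^t$, and let $z_t,z_t'$ be the reports of $j'$ on them.
Pay
\[
  M\;=\;\frac1{2bd}\sum_{t\in B}\bigl(2\langle z_t,r_{j'}^t\rangle-\langle z_t,z_t'\rangle\bigr)~,
\]
omitting the term for $t$ if two such tasks do not exist.
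The number of reference tasks in a given cube is binomial with mean $2$.
So each term is present with a probability $p\ge\frac12$ that is the same for all cubes.

Let $\bar\mu(x)$ be the average of $\mu_U$ over the cube containing $x$, and apply $\bar\mu$ and $\mu_U$ to batches entrywise.
Given that the term for $t$ is present, $z_t$ and $z_t'$ are independent with mean $\bar\mu(r^t)$, and are independent of task $t$.
Therefore
\[
  P_U(r\mid s)\;=\;\frac p{2bd}\Bigl(|\mu_U(s)|^2-|\bar\mu(r)-\mu_U(s)|^2\Bigr)~.
\]
On $X^B$ we have $|\bar\mu-\mu_U|\le\eta:=L\sqrt{bd}/q\le\delta/(4L)$.
For $|r-s|\ge\delta$ it follows that
\[
  P_U(s\mid s)-P_U(r\mid s)\;\ge\;\frac1{4bd}\Bigl(\bigl(|r-s|/L-\eta\bigr)^2-\eta^2\Bigr)\;\ge\;\frac{|r-s|^2}{8bdL^2}~.\qedhere
\]
\end{proof}

\end{document}
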